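\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\Om}[1]{\Omega\!\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sort}{\mathit{sort}}
\begin{document}

\title{Lower Bounds for External and Parallel Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A maximal matching can be computed with $\Oh{\sort(m)}$ I/Os, and Birn et al.\
suggested that this is optimal. For randomized comparison-based algorithms with
a tall cache, we prove that the complexity is $\Theta(\min\{m,\sort(m)\})$, even
for bounded-degree forests given as adjacency arrays. An $\alpha$-approximate
matching, $2\le\alpha\le m^{1/4}$, is cheaper by exactly a factor
$\Theta(\alpha)$. A similar lower bound holds on edge lists for algorithms that
hash or partition edges by a bounded number of tests per I/O. For parallel
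algorithms that always output a matching and write only their own blocks, we
prove a lower bound on the number of rounds that allows arbitrary computation
and arbitrary encoding of the data.
\end{abstract}

\section{Introduction}

A matching in a graph with $n$ nodes and $m$ edges is a set of pairwise disjoint
edges. It is maximal if no further edge fits, and it then has at least half the
maximum size. Large graphs are commonly handled in the external memory model
\cite{AV88}, where the memory holds $M$ words and one I/O moves a block of $B$
words. Sorting $m\ge M$ items there takes
$\sort(m)=\Theta((m/B)\log_{M/B}(m/B))$ I/Os.

Birn, Osipov, Sanders, Schulz and Sitchinava \cite{BOSSS13} analyze the
\emph{local max} algorithm, which repeatedly matches the edges whose random
priority beats that of all adjacent edges. They obtain a maximal matching in
$\Oh{\sort(m)}$ expected I/Os and remark, without proof, that this appears to be
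best possible. The same bound can be reached deterministically by time-forward
processing \cite{Zeh02}. We are not aware of any earlier lower bound beyond the
cost of a scan.

The classical lower bounds for graph problems do not settle the question. Those
for list ranking and its relatives \cite{CGG95} reduce from rearranging records,
whereas a matching is just a subset of the input. The bound for connected
components \cite{MR99} reduces from duplicate elimination. A similar reduction
is easy for maximal matching on an unordered edge list, but it charges for
grouping the edges by end point. An adjacency array has this grouping built in.
Moreover, it stores every edge twice, and an algorithm may rely on the two copies
being consistent. Communication lower bounds for approximate matching such as
\cite{HRVZ17} give each edge to only one site.

Some restriction on the algorithms is customary, because superlinear lower bounds
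for unrestricted ones would imply such bounds for multitape Turing machines; see
\cite{AM99} for a discussion of models. Restrictions can also matter. Li, Li and
Liu \cite{LLL26} recently used coding to sort integers faster than the classical
bound when the memory holds few blocks.

{\bf Our contributions.} Let
\[ s(m)=\min\{m,\ (m/B)\log_M m\}. \]
With a tall cache ($M\ge B^2$) and $m\ge M$, this is
$\Theta(\min\{m,\sort(m)\})$. We call an algorithm \emph{$\alpha$-approximate} if
on every input the expected size of its matching is at least $1/\alpha$ times the
maximum. An output that is not a matching counts as empty.

\begin{enumerate}
\item Comparison-based algorithms on adjacency arrays need $\Om{s(m)/\alpha}$
I/Os to be $\alpha$-approximate, for $\alpha\le m^{1/4}$. With a tall cache and
$\alpha\ge2$ this is tight. In particular, the better of local max and naive
greedy is an optimal maximal matching algorithm in this class. For vertex cover,
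even an $m^{1/4}$-approximation needs $\Om{s(m)}$ I/Os (Theorem~\ref{thm:cmp}).

\item Algorithms on edge lists that may apply arbitrary one-bit tests to single
edges need $\Om{(m/\alpha)\log m}$ tests, if $M\le\sqrt m$ and
$\alpha\le m^{1/20}$. This gives the sorting bound for hashing and radix
partitioning with $\Oh{B\log M}$ tests per I/O (Theorem~\ref{thm:test}).

\item Consider parallel algorithms that always output a matching and in which
every block has one fixed writer. If a processor reads $F$ blocks per round and
$B,\alpha\le m^{1/5}$, an $\alpha$-approximation needs $\Om{\log_{F+1}m}$ rounds
or $\Om{m/\alpha}$ block reads. Computation and block contents are unrestricted
(Theorem~\ref{thm:par}).
\end{enumerate}

These results fall short of a lower bound for unrestricted sequential algorithms,
which remains open. Since they hold for unit weights, they also apply to weighted
matching.

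\section{Hidden Edges}\label{s:seq}

An \emph{adjacency array} contains the two \emph{entries} $(u,v)$ and $(v,u)$ for
every edge $\{u,v\}$, sorted by first component. We call $u$ the \emph{owner} and
$v$ the \emph{target} of $(u,v)$. Entries with the same owner come in arbitrary
order.

Our hard inputs are disjoint unions of stars and isolated edges. The stars
contain most of the edges, but the isolated edges make up most of the maximum
matching. We call the isolated edges \emph{hidden}. Hiding a matching behind a
small vertex cover is a familiar device from sublinear algorithms \cite{PR07}. We
need a version in which testing one edge costs $\Om{\log m}$ comparisons although
the edge is stored at both ends.

Let $\alpha$ be a positive integer, and let
\[ g=2^k,\qquad h=4\alpha,\qquad d=384\alpha^2 . \]
There are $g$ left groups and $g$ right groups of nodes. The groups have
consecutive ranges of names, left groups first. Every group consists of $g$
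\emph{centers} of degree $d$ and $g(d+h)$ \emph{leaves} of degree one, with fixed
names. Hence the owners of all entries are fixed. The targets are drawn in two
steps.

\begin{enumerate}
\item Every entry gets a $k$-bit \emph{label}, which is the number of a group on
the opposite side. In each group, the center entries get a uniformly random
labeling that uses every label $d$ times. The leaf entries get one that uses
every label $d+h$ times. These labelings are independent. The $d+h$ leaf entries
of one group with one label form an \emph{urn}.

\item For every left group $a$ and right group $b$, consider the entries of $a$
with label $b$ and those of $b$ with label $a$. From each of the two urns choose
$h$ entries at random, and pair them at random to form hidden edges. Pair the
other $d$ entries of each urn at random with the $d$ center entries on the
opposite side.
\end{enumerate}

The resulting forest has $H=g^2h$ hidden edges, $2g^2=H/(2\alpha)$ centers, and
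$g^2(2d+h)\le193\alpha H$ edges. Its maximum matchings and minimum vertex covers
have size $H+2g^2\le 2H$.

To \emph{open} an entry means to learn the entry it is paired with, and hence its
target. Both entries are then \emph{revealed}. The key fact is that a comparison
is worth only a small fraction of an opening.

\begin{lemma}\label{lem:sim}
Suppose that a deterministic algorithm makes $C$ three-way comparisons between
names in the input, where $C$ may depend on the input. It can be simulated by a
procedure that only reads labels and opens entries, and that opens at most
$(32\,\E[C]+8)/k$ entries in expectation.
\end{lemma}

\begin{proof}
For every target we maintain a known prefix of its label, initially empty. This
follows the binary tree adversary for sorting \cite{AK81}. A \emph{probe} extends
a prefix by one bit. When a prefix reaches length $k$, we open the entry. Owners
are known exactly, so their group numbers count as prefixes of length $k$.

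Names on different sides are compared for free. For two names on the same side,
we probe the one with the shorter prefix, breaking ties by a fixed rule. We stop
when the prefixes disagree in some bit or both have length $k$. In either case
the outcome is known. Every opening is preceded by $k$ probes of its entry, so it
suffices to bound the number of probes.

Call a probe a \emph{trial} if the two prefixes had different lengths before it.
Every other probe is followed immediately by a trial. Let $Z_c$ be the number of
trials in the first $c$ comparisons.

First fix a sequence of $c$ pairs to be compared. Then $Z_c$ depends only on the
labels of at most $2c$ entries. If the labels were independent and uniform, each
trial would produce a disagreement with probability $1/2$, independently of the
past. There are at most $c$ disagreements, so we would have
\[ \Pr[Z_c\ge z]\le\Pr[\mathrm{Bin}(z,1/2)\le c]\le 2^c(3/4)^z . \]
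Now consider a random labeling of $\ell$ entries that uses every label $\ell/g$
times. It assigns given labels to $j$ given entries with probability at most
\[ (\ell/g)^j\,(\ell-j)!/\ell!\le(e/g)^j . \]
Thus passing to the true distribution costs a factor of at most $e^{2c}$.

The algorithm chooses its pairs adaptively, but its first $c$ pairs form one of
at most $3^c$ sequences. Since $6e^2(3/4)^{16}<1/2$, a union bound gives
\[ \Pr[\exists c\ge 1:\ Z_c\ge16c+x]
   \le\sum_{c\ge1}(6e^2)^c(3/4)^{16c+x}\le(3/4)^x \]
for every integer $x\ge0$. Hence $\E[Z_C]\le16\,\E[C]+4$, and there are at most
$2Z_C$ probes.\qed
\end{proof}

A hidden edge is \emph{found} when one of its entries is opened. Knowing the
labels does not help much in finding these edges.

\begin{lemma}\label{lem:find}
A procedure that knows all labels and adaptively opens $D$ entries finds at most
$\E[D]/(16\alpha)$ hidden edges in expectation.
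\end{lemma}

\begin{proof}
Let $p=h/(d+h)<1/(96\alpha)$. A new hidden edge can only be found by opening an
unrevealed leaf entry. Given the labels and all edges revealed so far, the
distribution is invariant under permuting the unrevealed entries of an urn. So
while at least half of an urn is unrevealed, an opening in it finds a hidden edge
with conditional probability at most $2p$. These openings contribute at most
$2p\,\E[D]$.

An opening reveals at most two leaf entries. Hence at most $4D/(d+h)$ urns ever
become more than half revealed. Each of them meets $h$ hidden edges, which
contributes at most $4pD$. The total is at most $6p\,\E[D]$.\qed
\end{proof}

We now apply the two lemmas to external memory.

{\bf Comparison Model.} A \emph{comparison-based} algorithm may move and copy
names, and it may compare two names in memory. It may also \emph{follow} a name
$v$, that is, spend one I/O to fetch the block with the first entry owned by $v$.
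Its output consists of copies of names. All other data are unrestricted. For the
lower bound, we even allow them to be stored and processed for free.

\begin{theorem}\label{thm:cmp}
Let $m$ be sufficiently large and $1\le\alpha\le m^{1/4}$. Consider randomized
comparison-based algorithms on adjacency arrays of forests with at most $m$ edges
and maximum degree $\Oh{\alpha^2}$.
\begin{enumerate}
\item[(a)] An $\alpha$-approximate matching needs $\Om{s(m)/\alpha}$ expected
I/Os.
\item[(b)] Finding, with probability $2/3$, a vertex cover of at most $\alpha$
times the minimum size needs $\Om{s(m)}$ expected I/Os.
\end{enumerate}
If $\alpha\ge2$ and $B^2\le M\le m$, then $\Oh{s(m)/\alpha}$ expected I/Os
suffice for an $\alpha$-approximate matching in every graph with $m$ edges.
\end{theorem}

\begin{proof}
For the lower bounds, round $\alpha$ up to an integer. Choose the largest $k$ for
which the forest above has at most $m$ edges. Then $H=\Theta(m/\alpha)$ and
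$k=\Om{\log m}$.

We convert I/Os to comparisons as in \cite{AKL93}. We maintain the sorted order
of the names in memory and insert each incoming name by binary search. Following
a name is simulated by a binary search among the owners. So $T$ I/Os are
simulated by $C=\Oh{T(B\log M+\log m)}$ comparisons. Apply Lemma~\ref{lem:sim}
for each outcome of the coins, and let $D_0$ be the number of entries that the
simulation opens. Then
\begin{equation}\label{eq:open}
 \E[D_0]=\Oh{1+\E[T]\,\frac{B\log M+\log m}{\log m}}
        =\Oh{1+\E[T]\,\frac{m}{s(m)}} .
\end{equation}

Every output name is a copy of the owner or target of a known entry. If the name
is an end point of a hidden edge, then opening that entry finds the edge, because
both end points have degree one.

For (a), open one such entry for each of the first $2H$ output edges. A matching
has at most $2H$ edges, of which at most $H/(2\alpha)$ are not hidden. Its
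expected size is at least $H/\alpha$, so we find at least $H/(2\alpha)$ hidden
edges in expectation. Lemma~\ref{lem:find} gives $\E[D_0]+2H\ge8H$. Thus
$\E[D_0]=\Om{m/\alpha}$, and \eqref{eq:open} proves (a).

For (b), open one entry for each of the first $2\alpha H$ output names. With
probability $2/3$ this finds all $H$ hidden edges. Lemma~\ref{lem:find} gives
$\E[D_0]+2\alpha H\ge10\alpha H$. Thus $\E[D_0]=\Om{m}$, which proves (b).

For the upper bound, cut the array into $\lfloor\alpha/2\rfloor$ contiguous parts
of nearly equal size. Pick one at random and compute a maximal matching of its
edges. Every edge of a maximum matching occurs in that part with probability at
least $2/\alpha$, so the algorithm is $\alpha$-approximate. After replacing names
by ranks, local max \cite{BOSSS13} handles the part in
$\Oh{(m/(\alpha B))\log_M m}$ expected I/Os. Alternatively, the greedy algorithm
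follows both names of each entry to read and set a matched flag. This takes
$\Oh{m/\alpha}$ I/Os.\qed
\end{proof}

An algorithm that returns a maximal matching with probability $2/3$ is
$3$-approximate. Therefore, for $B^2\le M\le m$, maximal matching has complexity
$\Theta(\min\{m,\sort(m)\})$ in this model, already on forests of constant
degree.

{\bf Indivisible Names.} For deterministic algorithms, the restriction to
comparisons can be replaced by a large universe of names. Let every word hold
either a name or a $w$-bit string, where $w$ does not depend on the size of the
universe. Names can only be moved, copied and followed. The next step, including
its address and the bit strings it writes, may be an \emph{arbitrary} function of
the memory contents.

The lower bounds of Theorem~\ref{thm:cmp} then hold for every sufficiently large
universe, by the usual Ramsey argument. Color each increasing $M$-tuple of names
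by the table of steps taken for all ways of filling the memory with members of
the tuple and with bit strings. The number of colors does not depend on the
universe. So there is a monochromatic set of $n+M$ names. Use its $n$ smallest
names for the graph, and the others to pad sets of fewer than $M$ names to
$M$-tuples. On such inputs, each step depends only on the bit strings in memory
and the relative order of the names in memory. Thus the algorithm is
comparison-based.

\subsection{Hashing and radix partitioning}

With small integer names, an algorithm may look at digits, evaluate hash
functions, or consult a bitmap held in memory. We model these operations by
\emph{tests}. The input is now an edge list, and edges can be moved and copied.
The memory also holds $\Oh{M\log m}$ auxiliary bits, which may be processed in
any way and exchanged with the disk. A test evaluates an arbitrary Boolean
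function of one edge in memory and the auxiliary bits in memory. Tests are the
only way to learn about an edge, and the output consists of copies of edges. A
randomized algorithm is a distribution over such programs.

\begin{theorem}\label{thm:test}
For $M\le\sqrt m$ and $1\le\alpha\le m^{1/20}$, an $\alpha$-approximate algorithm
on edge lists makes $\Om{(m/\alpha)\log m}$ tests in expectation on some forest
with $m$ edges and names in $\{1,\dots,2m\}$. If it makes $\Oh{B\log M}$ tests
per I/O, it needs $\Om{(m/(\alpha B))\log_M m}$ expected I/Os.
\end{theorem}

The budget of $\Oh{B\log M}$ tests lets the algorithm assign each edge it reads
to one of $M^{\Oh1}$ buckets. The proof uses an idea from asymmetric
communication complexity \cite{MNSW98}: sets with short descriptions are nearly
uncorrelated with a large random set.

\begin{proof}
Let $p=1/(32\alpha)$, $H=pm$ and $k=\lfloor(\log_2m)/16\rfloor$. Let
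$Y=\{m+1,\dots,2m\}$, and let $S$ be a multiset of $\lfloor H/(8\alpha)\rfloor$
independent uniform elements of $Y$. The $i$-th edge is $\{i,v_i\}$.
Independently for each $i$, it is \emph{hidden} with probability $p$, and then
$v_i$ is uniform in $Y$. Otherwise $v_i$ is uniform in $S$.

The hidden edges have at least $m(1-e^{-p})\ge H/2$ distinct end points in $Y$ in
expectation. A matching has at most $|S|$ other edges. So the output contains at
least $3H/(8\alpha)$ hidden edges in expectation. The maximum matching exceeds
$2H$ with probability $e^{-\Om H}$, so keeping only the first $2H$ output edges
changes this bound by $o(1)$.

Fix the program, and let $Z$ be its number of tests. We \emph{select} an edge
right after its $k$-th test. At the end we also select the kept output edges with
fewer tests. At most $Z/k+2H$ edges are selected. The \emph{cell} of edge $i$ is
the set $A\subseteq Y$ of values consistent with its tests when it is selected.
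The cell is \emph{small} if $|A|<m^{7/8}$.

For fixed values of the other edges, the tests of edge $i$ form a binary decision
tree. So there are fewer than $2^{k+1}$ possible cells. The probability that edge
$i$ is hidden and selected with a small cell is therefore at most
$p\,2^{k+1}m^{-1/8}$. Summed over $i$, this is at most
$2Hm^{-1/16}=o(H/\alpha)$.

A cell is described by $i$ and at most $k$ memory states and outcomes. Over all
inputs, this leaves $2^{\Oh{\sqrt m\log^2m}}$ cells. For a fixed cell $A$ that is
not small, a Chernoff bound shows that the fraction of $S$ lying in $A$ is at
least $|A|/(2m)$, except with probability
\[ \exp(-|S|\,m^{-1/8}/8)\le\exp\bigl(-\Omega(m^{3/4})\bigr). \]
So with probability $1-o(1/m)$ this holds for all these cells together.

Fix such an $S$. Each test outcome restricts a single edge, so the edges remain
independent given the history. An edge that is selected with a cell that is not
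small is hence hidden with conditional probability at most
$p/(p+(1-p)/2)\le2p$. Averaging over programs, we get
\[ \frac{3H}{8\alpha}-o\!\left(\frac H\alpha\right)
   \le2p\left(\frac{\E[Z]}k+2H\right)
   =\frac{\E[Z]}{16\alpha k}+\frac H{8\alpha}. \]
For large $m$, this gives $\E[Z]\ge2kH$.\qed
\end{proof}

\section{Parallel Algorithms}\label{s:par}

We now drop all assumptions on how data are represented or processed. There are
polynomially many processors with unbounded private memories. The input blocks
are read-only, and every other block can be written by just one fixed processor,
as in the CROW PRAM \cite{DR00}. In a \emph{round}, each processor reads up to
$F\ge1$ blocks at addresses of its choice, computes, and writes. Writes become
visible in the next round. After $R$ rounds each processor reports a set of
edges. For $F=1$, this includes the algorithms in the parallel external memory
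model \cite{AGNS08} that obey the owner-write rule.

The input is the adjacency array of a $2$-regular simple graph on
$\{1,\dots,n\}$, so $m=n$. The \emph{record} of a node consists of its two
entries in sorted order.

\begin{theorem}\label{thm:par}
Suppose that a randomized algorithm always makes at most $T$ block reads in
total, and that the union of the reported edges is always a matching. If
$K=(B+1)(F+1)^R\le n^{1/4}$, then on a uniformly random $2$-regular simple graph
the matching has expected size $\Oh{T+n^{3/4}}$.
\end{theorem}

Every input has a matching of size $n/3$. So for $B,\alpha\le n^{1/5}$, an
$\alpha$-approximate algorithm has $R=\Om{\log_{F+1}n}$ or $T=\Om{n/\alpha}$.
With fewer rounds, a block read yields only a constant number of matching edges,
whatever the block size in this range.

For the proof, fix the coins. The \emph{cone} of a processor is a set of nodes,
initially empty. Reading an input block adds the nodes whose records meet it.
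Reading any other block adds the cone that its writer had after the previous
round. By induction on the rounds, a final cone has at most $K$ nodes. The same
induction shows that the processor behaves identically on every input that agrees
on the records in its cone. This is where the owner-write rule is needed.

The \emph{view} of the processor is the set of edges listed in these records. It
has at most $2K$ edges and touches at most $3K$ nodes. An input agrees on the
records exactly if it contains the view.

Any set of $\Oh K$ edges with maximum degree two extends to an input: join its
paths and all untouched nodes into one cycle. By placing untouched nodes
suitably, we can also avoid any one given edge outside the set. Thus a reported
edge $\{u,v\}$ belongs to the view, and one of its end points, say $u$, is in the
cone. Call the edge \emph{checked} if the cone also contains $v$ or the other
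neighbor of $v$. Otherwise it is \emph{blind at $v$}, and $v$ has degree one in
the view.

We estimate probabilities in the configuration model, which pairs the $2n$
entries uniformly at random. The result is simple with constant probability, and
it is then a uniform simple graph. So upper bounds on probabilities carry over up
to a constant factor.

\begin{lemma}\label{lem:blind}
The expected number of blind edges is $\Oh{K^2}$.
\end{lemma}

\begin{proof}
We adapt the standard conversion of mutually exclusive certificates into a
decision tree \cite{BI87}. Fix $v$. Let $\mathcal W$ contain every view, over all
inputs and processors, with which an edge blind at $v$ is reported. Suppose
$W,W'\in\mathcal W$ have different edges at $v$. Then no input contains both,
since the output would not be a matching. So $W\cup W'$ has a node of degree at
least three. This node is not $v$, and it is touched by both views.

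Consider the following search for a neighbor of $v$. Let $Q$ be the set of edges
seen so far, initially empty. Pick $W'\in\mathcal W$ such that $W'\cup Q$ has
maximum degree two. Read the records of all nodes of $W'$ except $v$, and add
their edges to $Q$. The search succeeds as soon as a record lists $v$. It gives
up after $2K$ iterations, or if no $W'$ exists.

Suppose that the input contains some $W\in\mathcal W$. Then $W$ is always a
possible choice. Consider an unsuccessful iteration with choice $W'$. The edge of
$W'$ at $v$ is not in the input, because we read its other end point. Hence
$W\cup W'$ has a node $x\ne v$ of degree at least three. At the start of the
iteration, $x$ had degree at most two in $W'\cup Q$. So some edge of $W$ at $x$
was missing from $Q$, and reading $x$ added it. The view $W$ has at most $2K$
edges, and seeing its edge at $v$ means success. Therefore the search succeeds.

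The search reads at most $6K^2=o(n)$ records, and never that of $v$. In the
configuration model, each new record lists $v$ with conditional probability
$\Oh{1/n}$. So an edge blind at $v$ is reported with probability $\Oh{K^2/n}$.
Summing over $v$ proves the lemma.\qed
\end{proof}

\begin{lemma}\label{lem:checked}
The expected number of checked edges is $\Oh{T+n^{3/4}}$.
\end{lemma}

\begin{proof}
We count access patterns, in the spirit of \cite{AV88,CGG95}. Assume
$1\le T\le n$. A checked edge lies on a path of one or two edges whose ends
belong to a common cone. The reported edges are disjoint and all degrees are two,
so each such path meets only $\Oh1$ others. Thus $x$ checked edges yield $\Om x$
node-disjoint paths of this kind.

The \emph{trace} of an execution lists, for each read, the round, the reader, and
the input block or the writer. There are $n^{\Oh T}$ traces, and a trace
determines all cones. At most $T$ cones are nonempty, so at most $TK^2$ pairs of
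nodes share a cone.

Fix a trace and an integer $y$ with $n^{3/4}\le y\le n/10$. In the configuration
model, $y$ given disjoint pairs are joined by disjoint paths of length at most
two with probability at most $(c/n)^y$, for a constant $c$. For large $n$, the
probability that this happens for some $y$ pairs of the trace is at most
\[ \frac{(TK^2)^y}{y!}\left(\frac cn\right)^y
   \le\left(\frac{ceK^2}{y}\right)^y\le n^{-y/5}. \]
Let $y$ be a sufficiently large constant multiple of $T+n^{3/4}$. If $y>n/10$,
the lemma is trivial. Otherwise, a union bound over all traces shows that there
are $\Oh y$ checked edges with probability $1-\Oh{1/n}$.\qed
\end{proof}

Lemmas~\ref{lem:blind} and~\ref{lem:checked}, averaged over the coins, prove
Theorem~\ref{thm:par}.

\section{Conclusions}

Among comparison-based algorithms with a tall cache, local max is optimal
whenever sorting is cheaper than one I/O per edge. Neither adjacency arrays nor a
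weaker constant approximation guarantee change this. For owner-write parallel
algorithms that always output a matching, the number of rounds of multiway
merging is necessary for block efficiency under any encoding.

Several questions remain. Does Theorem~\ref{thm:test} hold for adjacency arrays,
where the two copies of an edge can be tested separately? Does
Theorem~\ref{thm:par} hold when writers choose their addresses? Can an
unrestricted sequential algorithm find the isolated edges of a star forest with
$o(s(m))$ I/Os when the cache is tall?

\end{document}
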